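\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rque}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sN}{\mathsf N}
\newcommand{\sR}{\mathsf R}

\title{\textbf{Quickest Detection of Liquidity Disorder against a Reference Day: Optimality with an Unknown Intensity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical optimality theorems for CUSUM on point processes assume that the pre-change intensity is known. In an order book it is unknown, and the flow of trades-through is compared with that of reference days. We solve Lorden's problem in this situation, with delay and false alarms measured in events. When the days share an arbitrary unknown intensity, a CUSUM that uses only the order in which their events interlace is exactly optimal. Among rules that read the streams as they arrive, it is optimal at every intensity simultaneously. It remains exactly minimax among rules that see the whole reference in advance, such as those that first calibrate a model on it. The proof of this last fact rests on Ramsey's theorem. We then let each day be a separate marked Hawkes process, with a known kernel and a common arbitrary baseline, and find the sharp first-order minimax delay over typical histories. Self-excitation leaves this delay unchanged when the intensity rises. When the intensity falls, it lengthens the delay by an explicit factor that depends on the branching ratio.
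\end{abstract}

{\small\noindent\textbf{Keywords:} Liquidity Risk, Quickest Detection, Minimax Optimality, Unknown Baseline, Marked Hawkes Processes, Ramsey's Theorem.}

\section{Introduction}

A trade-through is a transaction that exhausts one or more levels of an order book. Such transactions become frequent when the book is thin. Chevalier, Hafsi and Ly Vath \cite{CHL} therefore take their arrival rate as a measure of illiquidity. They model the arrivals by a marked Hawkes process and use a CUSUM procedure to detect the time at which the intensity $\lambda$ is multiplied by a factor $\rho$.

Their theory treats $\lambda$ as known. Their experiments obtain it from a reference day, and they stress that the outcome depends on this day. The difference matters. The baseline activity varies strongly through the session, and a reference day is only a noisy picture of it. An apparent disorder may be an error in this picture. This raises two questions: how quickly can a disorder be detected when the normal intensity is seen only through reference days, and which procedure achieves this?

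The existing exact results do not answer them. Page's CUSUM \cite{Page} was proved asymptotically optimal by Lorden \cite{Lorden} and exactly optimal by Moustakides \cite{Mou}. El Karoui, Loisel and Salhi \cite{EKLS} obtained exact optimality for doubly stochastic Poisson processes, counting time in events. All assume a known pre-change law. Unnikrishnan, Veeravalli and Meyn \cite{UVM} allow classes of i.i.d.\ laws that admit a stochastically least favourable pair. Mei \cite{Mei} treats unknown pre-change parameters asymptotically. For Hawkes processes, Wang et al.\ \cite{Wang} construct a CUSUM from given pre-change parameters. Brandenberger, Mossel and Sridhar \cite{BMS} allow an unknown rate, and rely on its smoothness to detect large jumps.

We assume no regularity of the unknown intensity. A reference day can be used in two ways, and we treat both.

In the first, the intensity of the reference day is itself the norm for today. It may be deterministic, or a Hawkes intensity with unknown baseline and kernel. We merge the streams, record only which stream each event comes from, and run a CUSUM on these labels. Theorem \ref{th:uniform} shows that no non-anticipating rule with the same false alarm guarantee is quicker, at any intensity. A reference day, however, is available in full before trading starts. A rule can fit a model to it and anticipate every burst of activity. Theorem \ref{th:minimax} shows that this does not improve the worst-case delay at all. Both statements are exact at a finite false alarm level.

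In the second, the days share only their baseline, and each has its own clusters of events. The labels are then dependent. We correct the CUSUM by a drift from which the baseline cancels, and prove in Theorem \ref{th:hawkes} that it is minimax to first order. The optimal constant treats increases and decreases of the intensity differently.

Several ingredients are classical. Comparing two Poisson counts through a binomial law goes back to Przyborowski and Wilenski \cite{PW}. It underlies sequential surveillance with matched controls \cite{Kull}, and Muni Toke and Yoshida \cite{MTY} use intensity ratios to remove a common baseline from order flows. The Bernoulli CUSUM is a standard chart \cite{RS}. Ramsey's theorem was used to obtain order-invariant algorithms by Moran, Snir and Manber \cite{MSM}. Yu and Chow \cite{YC} proved a fixed-sample minimax theorem for the group of monotone transformations. Our contribution is the three optimality theorems, for which we know no precedent.

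Section \ref{sec:model} describes the two models. Section \ref{sec:detect} states the detection problem and its solution. Section \ref{sec:num} evaluates the cost of not knowing the intensity. The proofs are in the appendix.

\section{Trades-Through Modelling with Reference Days}\label{sec:model}

Let $N$ count today's trades-through, and let $R$ count those of $k$ reference days, superposed by time of day. A disorder at an unknown time $\theta\in[0,\infty]$ multiplies the intensity of $N$ by a given positive factor $\rho\neq1$.

\begin{rque}
An order that crosses several limits is counted once, and its depth and volume are marks. This convention cannot be dropped without changing the run lengths. In \cite[Theorem 3.2]{CHL}, take two identical components, a threshold $m<1$ and initial value $0$. The CUSUM stops at the first jump, having counted two events, while the stated formula gives one. We use no theorem of \cite{CHL}.
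\end{rque}

Throughout, $\G_t$ is the marked history of all the streams on $[0,t]$.

\subsection{A shared intensity}

\begin{defi}[Model I]
Let $\lambda\ge0$ be a predictable functional of the marked history. Under $\P^\lambda_\theta$, the processes $N$ and $R$ have no common jumps and have intensities
\[
\lambda(t)\big(\one_{\{t\le\theta\}}+\rho\one_{\{t>\theta\}}\big)\qquad\text{and}\qquad k\lambda(t).
\]
The marks are i.i.d.\ with a fixed law. We call $\lambda$ admissible if, for every $c>0$ and every $\theta$, the pair built from $c\lambda$ does not explode and satisfies $\int_0^\infty\lambda=\infty$ almost surely.
\end{defi}

The observer knows $k$ and $\rho$, and nothing about $\lambda$. Admissible intensities include all locally integrable deterministic functions with infinite integral. They include the Hawkes intensity of the reference, in which case $N$ is a Cox process directed by it. One may also take for $R$ a control stream of the same day, with $\lambda$ excited by both streams. In this model $k$ can be any positive real number.

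\subsection{A shared baseline and separate self-excitation}

Events now have a type $i\in\{1,\dots,D\}$, for instance bid or ask. Each event carries an independent weight $\zeta\ge0$, whose law may depend on the type, with $\E\zeta=1$ and $\E\zeta^2<\infty$. This is the normalized volume impact of \cite{CHL}. Day $0$ is today, and days $1,\dots,k$ form the reference. Let $L^j_i(t)$ be the total weight of the events of type $i$ on day $j$ up to time $t$. The excitation of day $j$ is the vector
\[
x^j(t)=\int_{[0,t)}\varphi(t-s)\,dL^j(s),
\]
where $\varphi$ is a known $D\times D$ matrix of non-negative, bounded, integrable functions. We assume that $\Gamma=\int_0^\infty\varphi$ has spectral radius $n<1$. We write $|\cdot|$ for the $\ell^1$ norm, and a bar for the average over the reference days.

\begin{defi}[Model II]
A baseline is a locally bounded measurable function $\mu:\mathbb R_+\to\mathbb R_+^D$ with $\int_0^\infty|\mu|=\infty$. Under $\P^\mu_\theta$ the days are independent. Day $j$ has intensity $\mu+x^j$, except that today's intensity is $\rho(\mu+x^0)$ after $\theta$. The processes $N$ and $R$ count events of all types.
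\end{defi}

The baseline is unknown. The disorder may make today's process supercritical.

At time $\theta$, each day inherits some excitation from its past. Its integral up to $t\ge\theta$ is
\[
P^j(t)=\int_\theta^t\int_{[0,\theta]}\varphi(r-s)\,dL^j(s)\,dr .
\]
We will measure the delay after all histories except those in which the reference is abnormally more excited than today. Let $\pi\ge e$ be the false alarm level, and put $\eta=(\log\pi)^{-1/5}$.

\begin{defi}
The history at $\theta$ is balanced if $\bar P_i(t)\le(1+\eta)P^0_i(t)+\eta\log\pi$ for all $i$ and all $t\ge\theta$.
\end{defi}

The excluded histories are rare, however large or irregular the baseline is.

\begin{prop}\label{pr:balanced}
There is a constant $C$, independent of $\mu$, $\theta$ and $\pi$, such that the history at $\theta$ is balanced with $\P^\mu_\theta$-probability at least $1-C\eta$.
\end{prop}
\begin{proof} See Appendix \ref{ap:balanced}. \end{proof}

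\section{Sequential Change-Point Detection with an Unknown Intensity}\label{sec:detect}

Let $U$ be an independent uniform variable, available for randomization.

\begin{defi}
A rule is a measurable function $\tau$ of the marked streams and of $U$ such that, for every $t$, the event $\{\tau>t\}$ is determined by today's history on $[0,t]$, the \emph{entire} reference, and $U$. It is non-anticipating if $\{\tau>t\}$ is determined by $\G_t$ and $U$.
\end{defi}

The Average Run Length is $\mathcal A_\lambda(\tau)=\E^\lambda_\infty N(\tau)$. The worst-case delay $\mathcal C_\lambda(\tau)$ is the infimum of the numbers $\delta\ge0$ such that, for every finite $\theta$,
\begin{equation}\label{eq:delay}
\E^\lambda_\theta\big[(N(\tau)-N(\theta))^+\,\big|\,\G_\theta\big]\le\delta\,\P^\lambda_\theta(\tau>\theta\,|\,\G_\theta)\quad\text{a.s.}
\end{equation}
We seek to minimize the delay subject to $\mathcal A_\lambda(\tau)\ge\pi$ for every $\lambda$.

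\begin{rque}
For a stopping time of $(\G_t)$, this is Lorden's criterion counted in events, as in \cite{EKLS,CHL}. For other rules, the factor on the right makes the delay conditional on no earlier alarm. Without it, a rule could make its delay small by stopping at time $0$ with high probability.
\end{rque}

\subsection{Exact optimality in Model I}

Let $T_1<T_2<\cdots$ be the event times of $N+R$, with $T_0=0$. Let $X_j\in\{\sN,\sR\}$ name the stream of the $j$-th event. Given the past, an event belongs to $N$ with probability
\[
p_0=\frac1{1+k}\quad\text{before the disorder},\qquad p_1=\frac\rho{\rho+k}\quad\text{after it}.
\]
Write $Q_0$ and $Q_1$ for the corresponding laws of i.i.d.\ labels.

\begin{defi}[Interlacing CUSUM]
Put $\xi(\sN)=\log\frac{p_1}{p_0}$, $\xi(\sR)=\log\frac{1-p_1}{1-p_0}$ and
\[
Y_0=0,\qquad Y_j=\big(Y_{j-1}+\xi(X_j)\big)^+ .
\]
Fix $m>0$ and $q\in[0,1]$. At $T_j$, the rule $\tau^*$ continues if $Y_j<m$, stops if $Y_j>m$, and continues with probability $q$ if $Y_j=m$.
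\end{defi}

Start this chart at $y\ge0$ and force it to read at least one label. Let $H(y)$ and $G(y)$ be the expected numbers of labels it reads under $Q_0$ and $Q_1$. Both functions are bounded and non-increasing.

Let $\pi_0=1$ if $\rho>1$ and $\pi_0=1/k$ if $\rho<1$. This is the value of $p_0H(0)$ for small $m$. The quantity $p_0H(0)$ increases to infinity with $m$ and is continuous in $q$. Its values at $q=0$ and $q=1$ are its left and right limits in $m$. So for every $\pi\ge\pi_0$ we can choose $(m,q)$ with $p_0H(0)=\pi$, and we then set
\[
d(\pi)=p_1G(0).
\]

\begin{theo}[Optimality at every intensity]\label{th:uniform}
Let $\pi\ge\pi_0$, let $\lambda$ be admissible, and put $c=(\rho+k)/(1+k)$.
\begin{enumerate}
\item The interlacing CUSUM satisfies $\mathcal A_\lambda(\tau^*)=\pi$ and $\mathcal C_\lambda(\tau^*)=d(\pi)$.
\item Every non-anticipating rule with $\mathcal A_{c\lambda}(\tau)\ge\pi$ satisfies $\mathcal C_\lambda(\tau)\ge d(\pi)$.
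\end{enumerate}
\end{theo}
\begin{proof} See Appendix \ref{ap:uniform}. \end{proof}

The constraint is used at the single intensity $c\lambda$. Thus a non-anticipating observer who does not know the level of the intensity gains nothing from knowing its intraday shape, kernel and mark impact.

This comparison fails for anticipating rules, because the future of the reference can distinguish $\lambda$ from $c\lambda$. The minimax value is nevertheless the same.

\begin{theo}[Exact minimaxity among all rules]\label{th:minimax}
Let $\pi\ge\pi_0$. Let $\mathcal L$ be any class of admissible intensities that contains the deterministic $C^\infty$ ones. Then
\[
\min\Big\{\sup_{\lambda\in\mathcal L}\mathcal C_\lambda(\tau)\ :\ \tau\text{ a rule},\ \inf_{\lambda\in\mathcal L}\mathcal A_\lambda(\tau)\ge\pi\Big\}=d(\pi),
\]
and $\tau^*$ attains the minimum.
\end{theo}
\begin{proof} See Appendix \ref{ap:minimax}. \end{proof}

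In particular, the bound applies to every procedure that estimates an intensity from the reference and inserts it into a detector.

\begin{rque}
The classical estimates $H(0)\asymp e^m$ and $G(0)=m/\E_{Q_1}\xi+O(1)$ give
\begin{equation}\label{eq:Ik}
d(\pi)=\frac{\log\pi}{I_k}+O(1),\qquad I_k=\log\rho-\frac{\rho+k}{\rho}\log\frac{\rho+k}{1+k}.
\end{equation}
As $k\to\infty$, $I_k$ tends to $I_\infty=\log\rho-1+1/\rho$, the information per event when $\lambda$ is known.
\end{rque}

\subsection{The minimax delay in Model II}

Define $\mathcal A_\mu$ as before. Define $\mathcal C^{\rm b}_\mu$ by requiring \eqref{eq:delay} on balanced histories only. When $\rho<1$, we assume that every column of $\Gamma$ sums to $n$. This holds for one type of event, and for a book with bid-ask symmetry. No such assumption is made when $\rho>1$. Put
\[
\beta=\begin{cases}1,&\rho>1,\\[1mm] \dfrac{1-\rho n}{1-n},&\rho<1,\end{cases}
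\qquad\qquad \kl(x,y)=x\log\frac xy-x+y,
\]
and
\begin{equation}\label{eq:I}
I=\frac1\rho\,\min_{z>-1}\big\{\kl(\rho,1+z)+k\,\kl(\beta,\beta+z)\big\}>0 .
\end{equation}
Here $z$ is the shift of baseline that best imitates a disorder. The minimizer, still denoted by $z$, is the unique root in $(-1,\infty)$ of
\begin{equation}\label{eq:z}
\frac{\rho}{1+z}+\frac{k\beta}{\beta+z}=1+k .
\end{equation}

\begin{defi}[Compensated CUSUM]
Let $e^u=\rho/(1+z)$, $e^v=\beta/(\beta+z)$ and
\[
S(t)=uN(t)+vR(t)-(e^u-1)\int_0^t\big(|x^0(s)|-|\bar x(s)|\big)\,ds .
\]
The compensated CUSUM is $\hat\tau=\inf\{t:\ S(t)-\inf_{s\le t}S(s)\ge m\}$.
\end{defi}

This rule is non-anticipating and does not involve $\mu$.

\begin{theo}\label{th:hawkes}
There are constants $C_0$ and $C$ such that, for large $\pi$ and $m=\log\pi+C_0$,
\[
\inf_\mu\mathcal A_\mu(\hat\tau)\ge\pi\qquad\text{and}\qquad\sup_\mu\mathcal C^{\rm b}_\mu(\hat\tau)\le(1+C\eta)\frac{\log\pi}{I}.
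\]
Moreover, as $\pi\to\infty$,
\[
\inf\Big\{\sup_\mu\mathcal C^{\rm b}_\mu(\tau)\ :\ \tau\text{ a rule},\ \inf_\mu\mathcal A_\mu(\tau)\ge\pi\Big\}\sim\frac{\log\pi}{I}.
\]
\end{theo}
\begin{proof} See Appendices \ref{ap:upper} and \ref{ap:lower}. \end{proof}

\begin{rque}
For $\beta=1$ we have $I=I_k$, and $I$ is strictly decreasing in $\beta$. So the constant for an increase does not depend on the kernel, whereas the constant for a decrease deteriorates with $n$. After a decrease, today loses part of its endogenous activity. The reference keeps its own, which acts as noise in the measurement of the baseline.
\end{rque}

\section{Numerical Illustration}\label{sec:num}

The ratio $I_\infty/I$ is the limiting factor by which ignorance of the baseline lengthens the optimal delay. The table evaluates it from \eqref{eq:Ik} and \eqref{eq:I}, for the two values of $\rho$ used in \cite{CHL} and the average branching ratio $0.83$ reported there.

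\begin{center}
\begin{tabular}{lccc}
\hline
 & $k=1$ & $k=5$ & $k=20$\\
\hline
$\rho=1.5$, Model I or Model II & 2.15 & 1.23 & 1.06\\
$\rho=0.5$, Model I & 1.81 & 1.16 & 1.04\\
$\rho=0.5$, Model II with $n=0.83$ & 4.55 & 1.63 & 1.15\\
\hline
\end{tabular}
\end{center}

With one reference day, the delay is about two to four and a half times what the known-intensity theory predicts. Twenty comparable days remove most of the loss.

The loss does not require exotic baselines. For $\varphi=0$, the proof in Appendix \ref{ap:lower} uses step functions with two values, each step lasting about as long as the detection delay.

\section{Conclusion and Discussion}

When today and the reference share an unknown intensity, the order in which their events interlace is all that a minimax detector needs. The resulting CUSUM requires no calibration and is exactly optimal. When only the baseline is shared, one drift correction gives first-order optimality, uniformly over baselines.

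The scope of the results is as follows. Theorem \ref{th:minimax} is a minimax statement, and does not say that anticipation is useless at each fixed intensity. Theorem \ref{th:hawkes} is asymptotic, assumes a known kernel, and concerns balanced histories. We have not determined the constant when all histories are allowed, or when $\rho<1$ and the columns of $\Gamma$ have different sums.

\appendix
\section{Appendix}

\subsection{A lemma on label sequences}

A word $w$ is a finite sequence of labels, and $Q_i(w)$ is the probability that the labels begin with $w$. The next lemma is a form of Moustakides' theorem \cite{Mou} that allows ties at the threshold and alarms between labels. One should read $f^+(w)$ as the probability of no alarm just after $w$, and $f(w)$ as the probability of no alarm before the next label.

\begin{lemma}\label{le:words}
Let $f$ and $f^+$ map words to $[0,1]$, with $f^+(wx)\le f(w)\le f^+(w)$ for every word $w$ and label $x$. Suppose that
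\begin{equation}\label{eq:words}
p_0\sum_wQ_0(w)f(w)\ge\pi,\qquad p_1\sum_{w'}Q_1(w')f(ww')\le\delta f^+(w)\quad\text{for all }w,
\end{equation}
where the sums include the empty word. Then $\delta\ge d(\pi)$.
\end{lemma}

\begin{proof}
Let $\hat H(y)$ equal $H(y^+)$ for $y<m$, $qH(m)$ for $y=m$, and $0$ for $y>m$. Define $\hat G$ likewise. For $y\ge0$ we have $H(y)=1+\E_{Q_0}\hat H(y+\xi)$ and $G(y)=1+\E_{Q_0}[e^\xi\hat G(y+\xi)]$.

Choose $\gamma>0$ with $H(m)=\gamma e^mG(m)$. Put $V(y)=\hat H(y)-\gamma e^y\hat G(y)$ and
\[
V_1(y)=H(y)-\gamma e^yG(y)=1-\gamma e^y+\E_{Q_0}V(y+\xi),\qquad y\ge0 .
\]
Then $V=V_1$ on $[0,m]$ and $V=0$ on $[m,\infty)$. If $[y]$ denotes the point of $[0,m]$ nearest to $y$, we also have
\begin{equation}\label{eq:clip}
V(y)=V([y])+\gamma G(0)(1-e^y)^+ .
\end{equation}
Hence, for $0\le y\le y'\le m$,
\[
V(y')-V(y)\le\E_{Q_0}\big[V([y'+\xi])-V([y+\xi])\big].
\]
Iterate this inequality. The two clipped walks meet almost surely and $V$ is bounded, so $V(y')\le V(y)$. Thus $V$ is non-increasing and non-negative. It follows that $V_1$ decreases, and $V_1(m)=0$ gives $V\ge V_1$ on $[0,\infty)$.

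Let $Y(w)$ be the value of the unstopped chart after $w$. Put $a(\emptyset)=1$ and $a(wx)=(1-e^{Y(w)+\xi(x)})^+$. By induction,
\[
Q_0(w)e^{Y(w)}=\sum_{w_1w_2=w}Q_0(w_1)\,a(w_1)\,Q_1(w_2).
\]
Suppose that $\delta'=\delta/p_1<G(0)$. Replace $f$ and $f^+$ by $0$ on words beyond some length. This preserves their ordering and the second part of \eqref{eq:words}. Writing $\langle F\rangle=\sum_wQ_0(w)F(w)$, we obtain $\langle e^Yf\rangle\le\delta'\langle af^+\rangle$.

Now multiply $V(Y(w))\ge V_1(Y(w))$ by $Q_0(w)f(w)$ and sum. Using \eqref{eq:clip}, $f(w)\ge f^+(wx)$ and $V(0)+\gamma G(0)=H(0)$, we get
\[
\langle fV(Y)\rangle\ge\langle f\rangle-\gamma\langle e^Yf\rangle+\langle f^+V(Y)\rangle+\gamma G(0)\langle af^+\rangle-f^+(\emptyset)H(0).
\]
Since $f^+\ge f$ and $\langle af^+\rangle\ge f^+(\emptyset)$, it follows that
\[
\langle f\rangle\le\big(H(0)-\gamma(G(0)-\delta')\big)^+<H(0).
\]
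The bound does not depend on the truncation. This contradicts the first part of \eqref{eq:words}.
\end{proof}

\subsection{Proof of Theorem \ref{th:uniform}}\label{ap:uniform}

Under $\P^\lambda_\infty$ the labels have law $Q_0$, so Wald's identity gives $\mathcal A_\lambda(\tau^*)=p_0H(0)$. Under $\P^\lambda_\theta$, given $\G_\theta$, the later labels have law $Q_1$. If the chart is running and has value $y$ at $\theta$, its conditional delay is $p_1G(y)\le p_1G(0)$. Equality holds at $\theta=0$. This proves the first part.

For the second part, let $\tau$ be non-anticipating and satisfy \eqref{eq:delay}. The laws $\P^\lambda_\theta$ and $\P^\lambda_0$ are equivalent on $\G_\theta$, and they have the same conditional law given $\G_\theta$. So \eqref{eq:delay} holds under $\P^\lambda_0$ for every $\theta$. Approximating $T_j$ from above by dyadic stopping times gives
\begin{equation}\label{eq:atT}
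\E^\lambda_0\big[(N(\tau)-N(T_j))^+;\,X_1\cdots X_j=w\big]\le\delta\,\P^\lambda_0(\tau>T_j,\ X_1\cdots X_j=w).
\end{equation}

Under both $\P^\lambda_0$ and $\P^{c\lambda}_\infty$, the intensity of $N+R$ is the functional $(\rho+k)\lambda$. Hence one recursive map builds both processes from the labels and an independent input $\omega$. This input consists of the unit exponential spacings of the compensator, the marks, and $U$. Only the law of the labels differs: it is $Q_1$ in the first case and $Q_0$ in the second.

As $\tau$ is non-anticipating, the events $\{\tau>T_j\}$ and $\{\tau\ge T_{j+1}\}$ depend only on $\omega$ and on $w=X_1\cdots X_j$. Let $f^+(w)$ and $f(w)$ be their probabilities over $\omega$. These are ordered as in Lemma \ref{le:words}. Since
\[
N(\tau)=\sum_{j\ge0}\one_{\{\tau\ge T_{j+1}\}}\one_{\{X_{j+1}=\sN\}},
\]
the constraint $\mathcal A_{c\lambda}(\tau)\ge\pi$ and the inequality \eqref{eq:atT} are the two parts of \eqref{eq:words}. Therefore $\delta\ge d(\pi)$.\qed

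\subsection{Proof of Theorem \ref{th:minimax}}\label{ap:minimax}

By Theorem \ref{th:uniform}, only the lower bound remains. Suppose that $\tau$ satisfies $\mathcal A_\lambda(\tau)\ge\pi$ and \eqref{eq:delay}, with one $\delta\in(0,\infty)$, for all smooth deterministic admissible $\lambda$. We construct intensities on which $\tau$ behaves like a rule that reads only past labels.

For such a $\lambda$, let $\Lambda(t)=\int_0^t\lambda$ and $t(s)=\inf\{t:\Lambda(t)\ge s\}$. The process $N$ is Poisson and independent of $(R,U)$. The compensation formula gives, for $B\in\G_{t(s_0)}$,
\begin{equation}\label{eq:comp}
\pi\le\int_0^\infty\P^\lambda_\infty(\tau>t(s))\,ds,\qquad
\rho\int_{s_0}^\infty\P^\lambda_{t(s_0)}(\tau>t(s),B)\,ds\le\delta\,\P^\lambda_\infty(\tau>t(s_0),B).
\end{equation}

\medskip\noindent\textbf{Step 1: a tail bound uniform in $\lambda$.}
Let $\theta=t(s_0)$, $\theta'=t(s_0+2\delta/\rho)$ and $p=\P^\lambda_\infty(\tau>\theta)$. By \eqref{eq:comp}, $\P^\lambda_\theta(\theta<\tau\le\theta')\ge p/2$. Under $\P^\lambda_\infty$, the likelihood ratio of $N$ on $(\theta,\theta']$ is independent of $\{\tau>\theta\}$ and has second moment $\kappa=\exp(2\delta(\rho-1)^2/\rho)$. The Cauchy--Schwarz inequality yields
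\[
p^2/4\le\kappa\,p\;\P^\lambda_\infty(\theta<\tau\le\theta').
\]
So the survival probability shrinks by a factor $1-1/(4\kappa)$ over each such interval. Consequently
\begin{equation}\label{eq:tail}
\pi\le\int_0^h\P^\lambda_\infty(\tau>t(s))\,ds+\epsilon(h),
\end{equation}
where $\epsilon(h)\to0$ as $h\to\infty$, and $\epsilon$ does not depend on $\lambda$.

\medskip\noindent\textbf{Step 2: times on which the rule sees only order.}
Fix a smooth $\lambda_*\ge0$ that vanishes on $[0,1]$ and has infinite integral. All intensities below equal $\lambda_*$ on $[1,\infty)$.

Take a word $w$ of length $j$, an integer $r\ge0$, and points $0<y_1<\dots<y_{j+1+r}<1$. Consider the following configuration. The events up to time $y_{j+1}$ occur at $y_1,\dots,y_j$, with labels $w$. The remaining reference events in $[0,1]$ occur at the last $r$ points. Let $F_{w,r}(y)$ be the probability that $\tau>y_{j+1}$ in this configuration, averaging over $U$, the marks, and the reference after time $1$. This is a measurable function that does not depend on the intensity on $[0,1]$.

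Survival is monotone in time. Thus, for an increasing tuple $y$ of length $j+3+r$,
\begin{equation}\label{eq:mono}
F_{w\sN,r}(y\setminus y_{j+1})\le F_{w,r}(y\setminus\{y_{j+2},y_{j+3}\}),\qquad
F_{w\sR,r}(y\setminus y_{j+1})\le F_{w,r+1}(y\setminus y_{j+3}).
\end{equation}

We use the finite Ramsey theorem in the following form. Fix $K$ and finitely many tuple lengths, each with a finite set of colours. If the increasing tuples of a large enough finite ordered set are coloured, then some $K$-element subset is monochromatic for each length.

Choose a large finite subset of $(0,1)$ whose increasing tuples are Lebesgue points of all the corresponding $F_{w,r}$ with $j+1+r\le K$. Almost every choice has this property. Colour each tuple by the values of these functions, rounded to multiples of $1/K$, and extract a monochromatic set of $K$ points.

Around these points place translates $\psi_1,\dots,\psi_K$ of one smooth probability density, rescaled to have a very small support. By the Lebesgue point property, there are constants $c^K_{w,r}\in[0,1]$ such that
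\begin{equation}\label{eq:ramsey}
\int\big|F_{w,r}(y)-c^K_{w,r}\big|\prod_{l=1}^{j+1+r}\psi_{i_l}(y_l)\,dy\le\frac2K\qquad\text{whenever }i_1<\dots<i_{j+1+r}.
\end{equation}
Pass to a subsequence of $K\to\infty$ along which $c^K_{w,r}\to c_{w,r}$ for all $(w,r)$. Integrating \eqref{eq:mono} gives
\begin{equation}\label{eq:cmono}
c_{w\sN,r}\le c_{w,r},\qquad c_{w\sR,r}\le c_{w,r+1}.
\end{equation}

\medskip\noindent\textbf{Step 3: the unfavourable intensities.}
Fix $h$ and $M>h+1$, and take
\[
\lambda=\frac MK\sum_{i=1}^K\psi_i+\lambda_* .
\]
For $s\le M$, let $W_s$ be the word observed up to $t(s)$, and let $r_s$ be the number of reference events in $(t(s),1]$. Under $\P^\lambda_\infty$ or $\P^\lambda_{t(s_0)}$, the law of $(W_s,r_s)_{s\le M}$ does not depend on $K$. Write $\E_\infty$ and $\E_{s_0}$ for the corresponding expectations.

Let $\Phi_s$ be $F_{W_s,r_s}$ evaluated at the actual event times, with $y_{j+1}=t(s)$. Under each of these laws, $\Phi_s$ is the conditional probability of $\{\tau>t(s)\}$ given those event times.

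Draw $s$ uniformly from $[0,M]$. Under $\P^\lambda_\infty$, given the numbers of events in $[0,1]$, their unordered times and $t(s)$ are i.i.d.\ with density $K^{-1}\sum_i\psi_i$. They fall in distinct bumps with probability tending to one. By \eqref{eq:ramsey} and dominated convergence,
\[
\int_0^M\E^\lambda_\infty\big|\Phi_s-c_{W_s,r_s}\big|\,ds\longrightarrow0 .
\]
The same holds under $\P^\lambda_{t(s_0)}$, uniformly in $s_0$, because its density on $\G_1$ has second moment at most $e^{(\rho-1)^2M}$.

Apply this to \eqref{eq:tail}. Apply it also to the second part of \eqref{eq:comp}, with $B=\{W_{s_0}=w\}$, integrated over $s_0\in[0,1]$. We obtain
\begin{gather}
\pi\le\int_0^h\E_\infty\,c_{W_s,r_s}\,ds+\epsilon(h),\label{eq:lim1}\\
\rho\int_0^1\!\!\int_{s_0}^{s_0+h}\E_{s_0}\big[c_{W_s,r_s};W_{s_0}=w\big]\,ds\,ds_0\le\delta\int_0^1\E_\infty\big[c_{w,r_{s_0}};W_{s_0}=w\big]\,ds_0 .\label{eq:lim2}
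\end{gather}

\medskip\noindent\textbf{Step 4: removing the future count.}
Let $\Pi_M$ be Poisson with mean $kM$. Along a subsequence of $M\to\infty$, the limit $f(w)=\lim\E\,c_{w,\Pi_M}$ exists for every $w$.

The variable $r_s$ is Poisson with mean $k(M-s)$ and is independent of the history up to $t(s)$. Its law and that of $\Pi_M+1$ are within $o(1)$ of the law of $\Pi_M$ in total variation, uniformly in $s\le h+1$. Hence \eqref{eq:cmono} gives $f(wx)\le f(w)$ for both labels $x$. For the same reason, \eqref{eq:lim1} and \eqref{eq:lim2} hold with $c_{w,r}$ replaced by $f(w)$.

Finally let $h\to\infty$. Without a disorder, $W$ spends an expected time $Q_0(w)/(1+k)$ at $w$. After a disorder at $s_0$, given $W_{s_0}=w$, it spends an expected time $Q_1(w')/(\rho+k)$ at $ww'$. Since $\{W_{s_0}=w\}$ has positive probability for $s_0>0$, we arrive at \eqref{eq:words} with $f^+=f$. Lemma \ref{le:words} gives $\delta\ge d(\pi)$.\qed

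\subsection{Proof of Proposition \ref{pr:balanced}}\label{ap:balanced}

From now on, constants $C$ may depend on $\rho$, $k$, $\varphi$ and the weight laws, but not on $\mu$, $\theta$ or $\pi$. Products, quotients and inequalities of vectors are taken componentwise, and a dot denotes the scalar product.

Fix $i$, $j$ and $t\le\infty$. Then $P^j_i(t)=\int f\cdot dL^j$ for a deterministic $f$ supported in $[0,\theta]$, with $0\le f\le C$. Let $\ell=\mu+\varphi*\ell$ be the mean intensity, so that $\E P^j_i(t)=\int\ell\cdot f$. Define
\[
\mathcal Kh(s)=\int_0^\infty\varphi(r)^\top h(s+r)\,dr,\qquad h=\sum_{g\ge0}\mathcal K^gf\le C .
\]
Since $f=h-\mathcal Kh$ and $\int\mathcal Kh\cdot dL^j=\int h\cdot x^j\,ds$,
\[
P^j_i(t)=\int h\cdot\mu\,ds+\int h\cdot\big(dL^j-(\mu+x^j)\,ds\big).
\]
The last term is a martingale integral, so $\operatorname{Var}P^j_i(t)\le C\int\ell\cdot h^2$.

Choose $n'\in(n,1)$ and a positive vector $\nu$ with $\Gamma^\top\nu\le n'\nu$. The Cauchy--Schwarz inequality gives $(\mathcal Kh)^2\le n'\nu\,\mathcal K(h^2/\nu)$, and hence
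\[
h^2/\nu\le2fh/\nu+n'\mathcal K(h^2/\nu).
\]
Integrate against $\ell$, using $\int\ell\cdot\mathcal K\chi=\int(\ell-\mu)\cdot\chi\le\int\ell\cdot\chi$ for $\chi\ge0$. This gives $\int\ell\cdot h^2\le C\int\ell\cdot f$, that is,
\[
\operatorname{Var}P^j_i(t)\le C\,\E P^j_i(t).
\]

The mean $\E P^j_i(t)$ is continuous, non-decreasing and the same for all days. Let $t_l$ be the first time it reaches
\[
y_l=\tfrac14\,\eta\log\pi\,(1+\eta/10)^l,\qquad l\ge0,
\]
with $t_l=\infty$ if it never does. By Chebyshev's inequality, $|P^j_i(t_l)-\E P^j_i(t_l)|\le\eta y_l/10$ for all $i,j,l$, outside an event of probability at most
\[
C\sum_l\frac1{\eta^2y_l}\le\frac{C}{\eta^4\log\pi}=C\eta .
\]
Outside this event, $\bar P_i(t)\le\eta\log\pi$ for $t\le t_0$. For finite $t_l$ and $t_l\le t\le t_{l+1}$,
\[
\bar P_i(t)\le(1+\eta/10)^2y_l\le(1+\eta)(1-\eta/10)y_l\le(1+\eta)P^0_i(t).
\]
So the history is balanced.\qed

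\subsection{Proof of Theorem \ref{th:hawkes}: the upper bound}\label{ap:upper}

We use Kingman's inequality \cite{King}: a random walk started at $0$, whose steps have mean $-\epsilon<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\epsilon)$. By discretization, the same holds for L\'evy processes.

Put $A=\mu+x^0$ and $B=\mu+\bar x$. Equation \eqref{eq:z} says that $(e^u-1)+k(e^v-1)=0$. Therefore, for every baseline,
\begin{equation}\label{eq:S}
S(t)=uN(t)+vR(t)-(e^u-1)\int_0^t|A|-k(e^v-1)\int_0^t|B| .
\end{equation}
In particular, $e^S$ is a local martingale under every $\P^\mu_\infty$. From $(e^u-1)(1+z)=\rho-1-z$ and $(e^v-1)(\beta+z)=-z$, we also get
\begin{equation}\label{eq:dual}
\rho I=(\rho u-e^u+1)-k\beta(e^v-1-v).
\end{equation}

\medskip\noindent\textbf{Step 1: comparing the days.}
Work under $\P^\mu_\theta$, given a balanced history. Let $a(t)=\int_\theta^tA$ and $b(t)=\int_\theta^tB$. In this step $L^j$ counts only the weight after $\theta$, and all functions vanish before $\theta$.

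By time rescaling, each $L^j_i$ is a unit-rate compound Poisson process $\Xi^j_i$, with jumps $\zeta$, evaluated at the compensator of the corresponding count. Put
\[
Z=\max_{i,j}\ \sup_{y\ge0}\big(|\Xi^j_i(y)-y|-\eta y\big).
\]
Kingman's inequality gives $\E[Z\,|\,\G_\theta]\le C/\eta$. At all times,
\[
L^0\ge(1-\eta)\rho\,a-Z,\qquad\bar L\le(1+\eta)\,b+Z .
\]
With the non-decreasing function $F(t)=\int_\theta^t\mu+P^0(t)$, we have
\[
a=F+\varphi*L^0,\qquad b\le(1+\eta)F+\eta\log\pi+\varphi*\bar L .
\]
Set $r_+=1+\eta$ and $r_-=\min\{(1-\eta)\rho,r_+\}$. For large $\pi$, $r_+n$ is bounded away from $1$. Let $\Psi_r=\sum_{g\ge0}r^g\varphi^{*g}*F$. Iterating the last two displays yields
\begin{equation}\label{eq:Psi}
a\ge\Psi_{r_-}-CZ,\qquad b\le(1+\eta)\Psi_{r_+}+C(Z+\eta\log\pi).
\end{equation}

If $\rho>1$, then $r_-=r_+$ for large $\pi$. If $\rho<1$, put $F_g=|\varphi^{*g}*F(t)|$. Each $\varphi^{*g}*F$ is non-decreasing and the columns of $\Gamma$ sum to $n$, so $F_{g+1}\le nF_g$. Hence
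\[
(1-rn)\,|\Psi_r(t)|=F_0-\sum_{g\ge0}r^{g+1}(nF_g-F_{g+1})
\]
is non-increasing in $r$. This gives $|\Psi_{r_+}|\le(\beta+C\eta)|\Psi_{r_-}|$. In both cases, \eqref{eq:Psi} implies
\begin{equation}\label{eq:compare}
|b(t)|\le(\beta+C\eta)|a(t)|+C(Z+\eta\log\pi)\qquad\text{for all }t\ge\theta .
\end{equation}

\medskip\noindent\textbf{Step 2: the delay.}
Suppose also that $\hat\tau>\theta$. Let $\sigma$ be the minimum of $\hat\tau$ and the time at which $|a|+|b|$ reaches a given level. The jumps of $S$ are bounded, so $S(\sigma)-S(\theta)\le m+C$. Take conditional expectations in \eqref{eq:S}:
\[
(\rho u-e^u+1)\,\E\big[|a(\sigma)|\,\big|\,\G_\theta\big]-k(e^v-1-v)\,\E\big[|b(\sigma)|\,\big|\,\G_\theta\big]\le m+C .
\]
As $e^v-1-v\ge0$, equations \eqref{eq:compare} and \eqref{eq:dual} give
\[
(\rho I-C\eta)\,\E\big[|a(\sigma)|\,\big|\,\G_\theta\big]\le m+C(\eta^{-1}+\eta\log\pi)\le m+C\eta\log\pi .
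\]
Let the level tend to infinity. The conditional delay equals $\rho\,\E[|a(\hat\tau)|\,|\,\G_\theta]$. For $m=\log\pi+C_0$, it is therefore at most $(1+C\eta)\log\pi/I$.

\medskip\noindent\textbf{Step 3: the run length.}
Work under $\P^\mu_\infty$, and define $a$, $b$ and $Z$ from time $0$, with a small fixed number in place of $\eta$. There is no inherited excitation. The iteration that gave \eqref{eq:Psi} now gives
\[
|b(t)|\le C\int_0^t|\mu|+CZ\le C|a(t)|+CZ,\qquad\E Z\le C .
\]
We may assume $\hat\tau<\infty$ almost surely, since otherwise $\mathcal A_\mu(\hat\tau)=\infty$. Let $\Theta(t)=-\inf_{s\le t}S(s)$. Integration by parts gives
\[
e^{S+\Theta}=1+\int e^{\Theta_-}\,de^S+\int e^S\,de^\Theta .
\]
The last integral is at most $\Theta$, because $S+\Theta=0$ whenever $\Theta$ increases. Also, $\Theta$ is at most the total variation of $S$. Localization and Fatou's lemma give
\[
e^m\le1+\E\,\Theta(\hat\tau)\le1+C\,\E\big(|a(\hat\tau)|+|b(\hat\tau)|\big)\le C\big(1+\mathcal A_\mu(\hat\tau)\big).
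\]
So $\mathcal A_\mu(\hat\tau)\ge\pi$ for all $\mu$ if $C_0$ is large enough.\qed

\subsection{Proof of Theorem \ref{th:hawkes}: the lower bound}\label{ap:lower}

The argument is a change of measure over blocks, in the spirit of Lai \cite{Lai}. Anticipation adds a difficulty: survival up to $\theta$ may depend on the reference after $\theta$. We handle it by drawing the baseline at random and summing over all blocks.

Let $\tau$ satisfy $\inf_\mu\mathcal A_\mu(\tau)\ge\pi$ and $\delta=\sup_\mu\mathcal C^{\rm b}_\mu(\tau)<\infty$. Fix a small $\epsilon>0$. Constants may now also depend on $\epsilon$.

\medskip\noindent\textbf{Step 1: one block.}
Let $\mathbf e\ge0$ satisfy $\Gamma\mathbf e=n\mathbf e$ and $|\mathbf e|=1$. Put $\alpha=1$ if $\rho>1$, and $\alpha=1-\rho n$ if $\rho<1$. Then $\alpha+z>0$. This is clear if $\alpha=1$. Otherwise, the left side of \eqref{eq:z} is decreasing and takes the value $(1+k)/n>1+k$ at $-\alpha$.

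Let $\hat A$ and $\hat B$ solve
\[
\hat A=\alpha\mathbf e+\rho\,\varphi*\hat A,\qquad\hat B=\alpha\mathbf e+\varphi*\hat B\qquad\text{on }\mathbb R_+ .
\]
The pair $(\hat A(t),\hat B(t))$ tends to $(\mathbf e,\beta\mathbf e)$, as $t\to0$ if $\rho>1$ and as $t\to\infty$ if $\rho<1$. With $\kl(0,0)=0$, we can therefore fix $T$ such that $\int_0^T|\hat A|>(1-\epsilon)T$ and
\begin{equation}\label{eq:T}
\int_0^T\sum_i\Big\{\kl(\rho\hat A_i,\hat A_i+z\mathbf e_i)+k\,\kl(\hat B_i,\hat B_i+z\mathbf e_i)\Big\}\,dt<(1+\epsilon)\rho IT .
\end{equation}
Define $M$ by $(1+\epsilon)\rho IMT=(1-\epsilon)\log\pi$.

Call the history at $\theta$ quiet if $\sum_j|P^j(\infty)|\le1$. Quiet histories are balanced. On the block $(\theta,\theta+T]$, compare two hypotheses:
\begin{itemize}
\item the baseline is $M\alpha\mathbf e$, and the disorder occurs at $\theta$;
\item the baseline is $M(\alpha+z)\mathbf e$, and there is no disorder.
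\end{itemize}
Let $\mathcal R$ be the log-likelihood ratio of the first against the second, for all days over the block. Let $E$ be the event
\[
N(\theta+T)-N(\theta)\ge(1-\epsilon)\rho MT\qquad\text{and}\qquad\mathcal R\le(1-\epsilon)\log\pi .
\]
We claim that, under the first hypothesis, $E$ has conditional probability tending to one, uniformly over quiet histories.

Shift $\theta$ to $0$. Then $A-M\hat A$ is the sum of the inherited excitation, the term $\rho\varphi*(A-M\hat A)$, and a martingale integral with second moment $O(M)$. Gronwall's lemma gives $\E\int_0^T|A-M\hat A|=O(\sqrt M)$. The same estimate holds for each reference day, with $\hat B$.

The ratios of the intensities under the two hypotheses lie between positive constants. So $\mathcal R$ is the integral of the corresponding $\kl$ terms plus a martingale of variance $O(M)$. These $\kl$ terms are Lipschitz in the intensities, uniformly in $M$. Thus $\mathcal R/M$ converges in probability to the left side of \eqref{eq:T}. Likewise, today's count divided by $M$ converges to $\rho\int_0^T|\hat A|$. This proves the claim.

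\medskip\noindent\textbf{Step 2: a random baseline.}
Let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ and uniform on $\{\alpha,\alpha+z\}$. Take the baseline $M\sigma_l\mathbf e$ on the block $(\theta_l,\theta_l+T]$, and $0$ between blocks. Let $\P$ be the resulting law without disorder.

Let $\mathcal Q_l$ be the event that the history at $\theta_l$ is quiet. Finitely many blocks produce finitely many events, because $n<1$. We can therefore choose deterministic times $0=\theta_1<\theta_2<\cdots$ recursively so that $\P(\mathcal Q_l^c)\le2^{-l}$. If $\varphi=0$, no gaps are needed.

Let $\P^{(l)}$ be the law with $\sigma_l=\alpha$, the other levels still random, and the disorder at $\theta_l$. Let $E_l$ be the event $E$ for block $l$, and set
\[
\chi_l=\one_{\{\sigma_l=\alpha\}}\,\one_{\mathcal Q_l}\;\P^{(l)}\big(E_l\,\big|\,\G_{\theta_l},\ \text{the reference up to }\theta_l+T\big).
\]
Consider today's history up to $\theta_l$, the whole reference, and $U$. These data determine $\{\tau>\theta_l\}$, and they have the same law under $\P^{(l)}$ as under $\P(\cdot\,|\,\sigma_l=\alpha)$. Under $\P^{(l)}$, the conditional law of today's block given these data depends only on today's history. Hence
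\[
\P^{(l)}(\tau>\theta_l,\mathcal Q_l,E_l)=2\,\E[\chi_l;\tau>\theta_l].
\]
Now add today's block to these data. On the enlarged data, the density of $\P^{(l)}$ with respect to $\P(\cdot\,|\,\sigma_l=\alpha+z)$ is $e^{\mathcal R}$, because the later reference has the same conditional law under both. Hence
\[
\P^{(l)}(\theta_l<\tau\le\theta_l+T,\ E_l)\le2\pi^{1-\epsilon}\,\P(\theta_l<\tau\le\theta_l+T).
\]
Integrate the delay inequality over $\mathcal Q_l$ and over the other levels. Keeping only the event $E_l\cap\{\tau>\theta_l+T\}$ on its left side, we find
\[
(1-\epsilon)\rho MT\Big\{\E[\chi_l;\tau>\theta_l]-\pi^{1-\epsilon}\,\P(\theta_l<\tau\le\theta_l+T)\Big\}\le\delta\,\P(\tau>\theta_l,\sigma_l=\alpha).
\]
Sum over $l\le l_0$, and put $J=\#\{l\le l_0:\theta_l<\tau\}$. The result is
\begin{equation}\label{eq:sum}
(1-\epsilon)\rho MT\Big\{\E\sum_{l\le J}\chi_l-\pi^{1-\epsilon}\Big\}\le\delta\;\E\sum_{l\le J}\one_{\{\sigma_l=\alpha\}} .
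\end{equation}

\medskip\noindent\textbf{Step 3: averaging over blocks.}
The index $J$ need not be a stopping time, so we use maximal inequalities. A martingale $(\mathcal M_l)$ started at $0$ with increments bounded by $1$ satisfies
\[
\E\sup_l\big(|\mathcal M_l|-\epsilon l\big)\le1/\epsilon,
\]
because $\exp(\pm2\epsilon\mathcal M_l-2\epsilon^2l)$ are supermartingales.

By Step 1, for large $\pi$, the conditional mean of $\chi_l$ given $\G_{\theta_l}$ and $\sigma_1,\dots,\sigma_{l-1}$ is at least $\frac{1-\epsilon}2\one_{\mathcal Q_l}$. Since $\sum_l\P(\mathcal Q_l^c)\le1$, we deduce
\begin{equation}\label{eq:avg}
\E\sum_{l\le J}\chi_l\ge\frac{1-3\epsilon}{2}\,\E J-C,\qquad
\E\sum_{l\le J}\one_{\{\sigma_l=\alpha\}}\le\frac{1+2\epsilon}{2}\,\E J+C .
\end{equation}

It remains to show that $\E J$ is large. In the cluster representation of today's process, let $\Upsilon_l$ be the total progeny of the immigrants of block $l$, including the immigrants. Under $\P$ these variables are i.i.d., with $\E\Upsilon_l\le CM$ and $\E\Upsilon_l^2\le CM^2$.

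With $J_\infty=\#\{l:\theta_l<\tau\}$, we have $N(\tau)\le\sum_{l\le J_\infty}\Upsilon_l$. Kingman's inequality, applied to the walk with steps $\Upsilon_l-2CM$, gives
\[
\pi\le\E N(\tau)\le C'M(\E J_\infty+1).
\]
So for large $\pi$ we can choose $l_0$ with $\E J\ge\pi^{1-\epsilon/2}$. Inserting \eqref{eq:avg} into \eqref{eq:sum} and dividing by $\E J$, we obtain
\[
\delta\ge(1-o(1))\,\frac{(1-\epsilon)^2(1-3\epsilon)}{(1+\epsilon)(1+2\epsilon)}\,\frac{\log\pi}{I},
\]
where $o(1)$ does not depend on $\tau$. Letting $\epsilon\to0$ completes the proof.\qed

\end{document}
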